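# Stable Feynman–Kac Weights without Time Reversal: Shorter Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Why do the weights of a weighted diffusion become constant as its Langevin component grows? Kim, Ahn and Chertkov prove that the normalised weight satisfies $\mathbb E|\bar w_t-1|\le2\sqrt{U_t}$, where $U_t$ is the residual transport action. Their proof, like that of Guo, Tao and Chen, compares forward and backward diffusions. We show that no backward process is needed. Along a diffusion with the exact target marginals, the log-weight has mean zero. Jensen's inequality then gives $\mathbb E\sqrt{\bar w_t}\ge e^{-U_t/2}$, and Cauchy–Schwarz gives the theorem in a slightly stronger form. We also reprove the same authors' bounds on the log-weight rate for products of experts. One shift identity gives all of these bounds, and one family of examples gives all of their uniqueness statements.

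## 1 Introduction

**The problem setting.** A weighted stochastic differential equation (WSDE) follows a prescribed curve of densities by moving particles and reweighting them. Kim, Ahn and Chertkov [1] give two guarantees on the weights.

- Their finite-action theorem says that, for any drift, the weights become constant and the particles approach the target as the Langevin strength grows.
- Their three boundedness propositions concern products of diffusion experts with exponent sum $B$. They single out the drift parameter $\lambda=1/B$.

We prove both at full strength, using no lemma of [1].

**Overview of existing methods.** The proof of the theorem in [1] follows [3]. It first writes the weight as the density of a backward diffusion with respect to the forward one. This takes a forward–backward Girsanov formula, backward stochastic integrals and Itô's formula. It then compares both diffusions with a third, using Nelson's time-reversal relation and Girsanov's theorem in each time direction.

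**Overview of derivations.** Let $\mathbb Q$ be the law of the particle and $\mathbb P$ the law of a diffusion with the exact marginals. Our argument is

$$
\log\mathbb E_{\mathbb Q}\sqrt{\bar w_t}\ \ge\ \tfrac12\,\underbrace{\mathbb E_{\mathbb P}\log\bar w_t}_{=\,0}\ -\ \underbrace{\mathrm{KL}(\mathbb P\Vert\mathbb Q)}_{=\,U_t/2}.
$$

When $U_t$ is small, $\sqrt{\bar w_t}$ thus has mean nearly one and second moment at most one. It must therefore be nearly constant.

**Main results.** Theorem 3.3 is the finite-action theorem. Propositions 5.1–5.3 are the boundedness results, and Proposition 5.4 contains their converses.

**Limitations.** The main simplification is in the theorem. The boundedness proofs in [1] are already elementary, and there we only unify and shorten them.

## 2 Background: Weighted stochastic differential equations

We use the setting of [1], with the initial time shifted to $0$. A positive mass trajectory $\rho_t$ on $\mathbb R^d$, a drift $f_t$ and a log-weight rate $h_t$ are linked by

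$$
\partial_t\rho_t=-\nabla\cdot(\rho_tf_t)+h_t\rho_t. \tag{1}
$$

Write $Z_t=\int\rho_t$, $\pi_t=\rho_t/Z_t$ and $\bar h_t=h_t-\partial_t\log Z_t$. With Langevin strength $g_t$, the particle solves

$$
dx_t=b_t(x_t)\,dt+g_t\,dW_t,\qquad b_t=f_t+\tfrac{g_t^2}{2}\nabla\log\rho_t,\qquad x_0\sim\pi_0. \tag{2}
$$

Its law at time $t$ is $q_t$. Its weight and normalised weight are

$$
w_t=\exp\int_0^th_r(x_r)\,dr,\qquad \bar w_t=\frac{Z_0}{Z_t}\,w_t=\exp\int_0^t\bar h_r(x_r)\,dr .
$$

We use two normalisations:

$$
\int\bar h_t\,\pi_t=0\quad\text{for every }t,\qquad\qquad \mathbb E\,\bar w_t\le1. \tag{3}
$$

Both are part of the setting of [1]. The first is the standing identity $\partial_t\log Z_t=\int h_t\pi_t$. The second, stated there with equality, says that the weighted particles carry no more mass than the target. For completeness, Appendix A derives it directly from (1).

## 3 Main results: The weights become constant

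### 3.1 Regularity conditions

**Regularity condition 3.1 (Finite residual action).** *There are vector fields $u_r$ with $\nabla\cdot(\pi_ru_r)=-\bar h_r\pi_r$ weakly, and*

$$
U_t=\int_0^tg_r^{-2}\,\lVert u_r\rVert_{L^2(\pi_r)}^2\,dr<\infty .
$$

The reference SDE is

$$
dx_r=(b_r+u_r)(x_r)\,dr+g_r\,dW_r,\qquad x_0\sim\pi_0. \tag{4}
$$

Let $\mathbb Q$ and $\mathbb P$ be the path laws of (2) and (4) on $[0,t]$. An expectation without a subscript is taken under $\mathbb Q$.

**Regularity condition 3.2 (Technical regularity).** *The function $g$ is continuous and positive, $\rho$ is $C^{1,2}$, and $f$ and $\nabla f$ are continuous. The SDEs (2) and (4) have unique solutions, and so do their Fokker–Planck equations. Girsanov's theorem applies to the pair: $\mathbb P$ and $\mathbb Q$ are equivalent and, with $W$ the Brownian motion of (4),*

$$
L:=\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\int_0^t\frac{u_r(x_r)}{g_r}\cdot dW_r-\frac12\int_0^t\frac{|u_r(x_r)|^2}{g_r^2}\,dr\Big). \tag{5}
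$$

These are the hypotheses of [1], with every assumption on the backward SDE removed.

### 3.2 Finite action $\implies$ weights and particles converge

**Theorem 3.3.** *(Under RC 3.1, 3.2.) For every $t$ in the time horizon and every $\varepsilon>0$,*

$$
\mathbb E|\bar w_t-1|\le2\sqrt{1-e^{-U_t}}\le2\sqrt{U_t},\qquad \Pr\big(|\bar w_t-1|\ge\varepsilon\big)\le\frac{2\sqrt{U_t}}{\varepsilon}, \tag{6}
$$

$$
\mathrm{KL}(\pi_t\Vert q_t)\le\tfrac12U_t,\qquad \mathrm{TV}(q_t,\pi_t)\le\tfrac12\sqrt{U_t}. \tag{7}
$$

*Proof.* **Step 1 (particles).** The Langevin terms cancel on $\pi_r$, so $\pi_r$ solves the Fokker–Planck equation of (4) if $\partial_r\pi_r=-\nabla\cdot(\pi_r(f_r+u_r))$. This holds by (1) and RC 3.1. Hence $x_r\sim\pi_r$ under $\mathbb P$. The Itô integral in (5) then has variance $U_t<\infty$ and mean zero, so

$$
\mathrm{KL}(\mathbb P\Vert\mathbb Q)=-\mathbb E_{\mathbb P}\log L=\tfrac12U_t .
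$$

Passing to the marginals at time $t$ cannot increase KL. With Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, this gives (7).

**Step 2 (Jensen).** Since $x_r\sim\pi_r$ under $\mathbb P$, Fubini's theorem and (3) give $\mathbb E_{\mathbb P}\log\bar w_t=\int_0^t\!\int\bar h_r\pi_r\,dx\,dr=0$. Therefore

$$
H:=\mathbb E\sqrt{\bar w_t}=\mathbb E_{\mathbb P}\big[L\sqrt{\bar w_t}\big]\ge\exp\Big(\mathbb E_{\mathbb P}\log L+\tfrac12\mathbb E_{\mathbb P}\log\bar w_t\Big)=e^{-U_t/2}. \tag{8}
$$

(If the double integral fails to converge absolutely, (8) still holds by the truncation in Appendix B.)

**Step 3 (Cauchy–Schwarz).** Factor $\bar w_t-1=(\sqrt{\bar w_t}-1)(\sqrt{\bar w_t}+1)$ and use $\mathbb E\bar w_t\le1$:

$$
\big(\mathbb E|\bar w_t-1|\big)^2\le\mathbb E(\sqrt{\bar w_t}-1)^2\;\mathbb E(\sqrt{\bar w_t}+1)^2\le(2-2H)(2+2H)\le4(1-e^{-U_t}).
$$

Now $1-e^{-U_t}\le U_t$ and Markov's inequality give (6). $\square$

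**Rates.** The equation for $u_r$ does not involve $g_r$. So if $g_r=g\gamma_r$ with a fixed profile $\gamma$, then $U_t$ is proportional to $g^{-2}$. Thus $\bar w_t\to1$ and $w_t\to Z_t/Z_0$ in $L^1$ at rate $O(g^{-1})$, and $\mathrm{KL}(\pi_t\Vert q_t)=O(g^{-2})$.

**The case $f\equiv0$.** Let $g$ be constant and let $(\pi_r)_{r\in[0,1]}$ be absolutely continuous in $W_2$. The smallest $\lVert u_r\rVert_{L^2(\pi_r)}$ equals the metric derivative for almost every $r$ [4, Thm. 8.3.1]. For that choice $U_1=\mathcal A/g^2$, where $\mathcal A$ is the action of the curve. With $T=g^2/2$, we recover the KL bound $\mathcal A/(4T)$ of [2, Thm. 1] and the probability bound $\sqrt{2\mathcal A/T}/\varepsilon$ behind [3, Thm. 2].

**Remark 3.4 (A faster rate in probability).** By (8), $\mathbb E(\sqrt{\bar w_t}-1)^2\le2-2H\le U_t$. For $\varepsilon\le1$, the event $|\bar w_t-1|\ge\varepsilon$ forces $|\sqrt{\bar w_t}-1|\ge\sqrt{1+\varepsilon}-1\ge\varepsilon/\sqrt6$. Its probability is therefore at most $6U_t/\varepsilon^2$, which is $O(g^{-2})$.

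## 4 Main results: Set-up for products of experts

### 4.1 The family of WSDEs

The $K$ experts share a drift $F_t$ and a noise coefficient $\xi_t>0$. Their marginals obey

$$
\partial_tp_t^{(k)}=\nabla\cdot\big(F_tp_t^{(k)}\big)-\tfrac{\xi_t^2}{2}\Delta p_t^{(k)}. \tag{9}
$$

Take exponents $\beta_k\ne0$ with $B=\sum_k\beta_k>0$, and put

$$
\rho_t=\prod_k\big(p_t^{(k)}\big)^{\beta_k},\qquad s_k=\nabla\log p_t^{(k)},\qquad \bar s=\frac1B\sum_k\beta_ks_k .
$$

The $(K+1)$-parameter family of [1] is (2) with

$$
f_t=-F_t+\tfrac{\xi_t^2}{2}\sum_k\lambda_k\beta_ks_k .
$$

The $(1+1)$-parameter family has $\lambda_k=\lambda$ for all $k$.

A model is *linear* if $F_t(x)=\alpha_tx$ and $p_t^{(k)}$ is the law of $\mu_ty+\sigma_tz$, with $y\sim p^{(k)}_{\rm data}$ and $z\sim\mathcal N(0,I)$ independent. Here $\sigma_t>0$ for $t<1$, and $\mu_t>0$ for $t>0$.

From now on, fix a time at which the coefficients are finite and omit it from the notation. "Bounded" refers to the dependence on $x$.

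**Regularity condition 4.1 (Bounded divergences).** *The functions $\nabla\cdot F$ and $\nabla\cdot s_k$ are bounded.*

### 4.2 The shift identity

**Lemma 4.2.** *Let $e_k=\beta_k(B\lambda_k-1)$. For every vector field $c$,*

$$
h=\tfrac{\xi^2}{2}(G-V)+D,
$$

*where*

$$
G=\sum_ke_k\,s_k\cdot\bar s,\qquad V=\sum_k\beta_k|s_k-c|^2-B|\bar s-c|^2,
$$

$$
D=(B-1)\nabla\cdot F+\tfrac{\xi^2}{2}\sum_k\beta_k(\lambda_k-1)\nabla\cdot s_k .
$$

*Proof.* By (1), $h=\partial_t\log\rho+\nabla\cdot f+Bf\cdot\bar s$. By (9),

$$
\partial_t\log p^{(k)}=\nabla\cdot F+F\cdot s_k-\tfrac{\xi^2}{2}\big(\nabla\cdot s_k+|s_k|^2\big).
$$

Substitution gives the claim for $c=0$. On expanding $V$, all terms containing $c$ cancel, because $\sum_k\beta_k=B$ and $\sum_k\beta_ks_k=B\bar s$. $\square$

In the $(1+1)$-parameter family, $G=(\lambda-1/B)|B\bar s|^2$. Under RC 4.1, $D$ is bounded. Each bound below therefore comes down to a choice of $c$.

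## 5 Main results: Bounded log-weight rate

### 5.1 Result 1: Signs of the exponents $\implies$ one-sided bounds

**Proposition 5.1.** *(Under RC 4.1.) If every $\beta_k$ is positive and $\lambda\le1/B$, then $h$ is bounded above. If only $\beta_1$ is positive and $\lambda\ge1/B$, then $h$ is bounded below.*

*Proof.* In the first case $G\le0$, and $c=\bar s$ shows that $V\ge0$. In the second case $G\ge0$, and $c=s_1$ shows that $V\le0$. $\square$

### 5.2 Result 2: Compact data $\implies$ two-sided bounds

**Proposition 5.2.** *For linear models with compactly supported data and $t<1$, the terms $V$ and $D$ are bounded for all $\lambda_1,\dots,\lambda_K$. In particular, $h$ is bounded at $\lambda=1/B$, whatever the signs of the exponents.*

*Proof.* We have

$$
p^{(k)}(x)\propto e^{-|x|^2/2\sigma^2}\int e^{\mu x\cdot y/\sigma^2-\mu^2|y|^2/2\sigma^2}\,p^{(k)}_{\rm data}(dy). \tag{10}
$$

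Let $m_k(x)$ and $C_k(x)$ be the mean and covariance of the data law tilted by this integrand. Both are bounded, since the support is compact. Differentiating the logarithm of (10) gives Tweedie's formulas

$$
s_k=\frac{\mu m_k-x}{\sigma^2},\qquad \nabla\cdot s_k=\frac{\mu^2\operatorname{Tr}C_k}{\sigma^4}-\frac d{\sigma^2}.
$$

As $\nabla\cdot F=\alpha d$, the term $D$ is bounded. The choice $c=-x/\sigma^2$ shows that $V$ is bounded. At $\lambda=1/B$ we have $G=0$. $\square$

### 5.3 Result 3: One expert $\implies$ two-sided bounds

**Proposition 5.3.** *(Under RC 4.1.) If $K=1$, or if all experts coincide, then $h$ is bounded at $\lambda=1/B$.*

*Proof.* Here $G=0$, and $c=s_1$ gives $V=0$. $\square$

### 5.4 Uniqueness

**Proposition 5.4.** *Fix a linear schedule, a time $t\in(0,1)$ and the exponents. Let the data range over compactly supported densities, so that RC 4.1 holds.*

1. *There are coinciding experts for which $h$ is unbounded above if $\lambda>1/B$, and unbounded below if $\lambda<1/B$.*
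2. *If $h$ is bounded for all data, then $\lambda_k=1/B$ for every $k$.*
3. *Let all $\beta_k>0$. If $h$ is bounded above for all data, and bounded whenever the experts coincide, then $\lambda_k=1/B$ for every $k$.*

*Proof.* Let $p^{(k)}_{\rm data}$ be uniform on the centred ball of radius $R_k$. Put $x=\ell n$, with $n$ a unit vector, and let $\ell\to\infty$. By symmetry, $m_k(x)$ is parallel to $n$. It tends to $R_kn$, because the tilt in (10) concentrates at the point of the ball that maximises $y\cdot n$. Thus $\sigma^2s_k=(\mu R_k-\ell+o(1))\,n$, and

$$
\sigma^4G(\ell n)=\big(\ell+O(1)\big)\Big(\ell\sum_ke_k-\mu\sum_ke_kR_k+o(1)\Big). \tag{11}
$$

By Proposition 5.2, $h=\tfrac{\xi^2}{2}G+O(1)$. All three claims now follow from (11).

1. Take equal radii and note that $\sum_ke_k=B(B\lambda-1)$.
2. Boundedness forces $\sum_ke_k=0$, and then $\sum_ke_kR_k=0$. Varying the radii over any nonempty open set gives $e_k=0$ for all $k$.
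3. Equal radii force $\sum_ke_k=0$. The upper bound then forces $\sum_ke_kR_k\ge0$ for all positive radii. So the $e_k$ are nonnegative and sum to zero, and all of them vanish.

These examples meet the normalisability assumption of [1]. For $t<1$, (10) gives $\log\rho_t=-B|x|^2/2\sigma_t^2+O(1+|x|)$. In part 2, use the open set on which every radius with a negative exponent exceeds every radius with a positive one. The terminal product is then uniform on the smallest ball, with the convention that it vanishes wherever a factor with a positive exponent does. $\square$

## 6 Related works and scope

**Finite-action bounds.** The statements reproved here are due to Kim, Ahn and Chertkov [1]. For $f\equiv0$, the particle and weight bounds are due to Guo, Tao and Chen [2, 3], and Step 1 is their argument. The reference dynamics (4) is the perfect escort of Vaikuntanathan and Jarzynski [6]. The identity $\mathbb E\bar w_t=1$ is the escorted form of Jarzynski's equality [5, 6]; see [7] for a Fokker–Planck derivation.

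**Variational inequalities.** The Jensen step is the easy half of the Donsker–Varadhan variational formula. It has been used with a perturbed drift in free-energy estimation [8] and in fluctuation–response inequalities [9]. Step 3 is Le Cam's comparison of total variation with Hellinger affinity. The two steps also appear together in the usual proof of the Bretagnolle–Huber inequality; see [10, Ch. 2]. Fractional moments of nonequilibrium weights are discussed in [11]. What we add is to apply these tools to $\sqrt{\bar w_t}$ under the perfect escort, where the log-weight has mean zero. We know of no earlier proof of the finite-action weight bound along these lines.

**Products of diffusion models.** Feynman–Kac correctors for products were introduced in [12]. The cancellation at $\lambda=1/B$, the use of Tweedie's formulas, and testing along a ray all come from [1]. The free shift $c$ and the concentric balls replace the pairwise expansion and the separate uniqueness arguments used there.

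## 7 Discussion

### 7.1 Summary of contributions

The weight bound needs no stochastic calculus beyond the one forward Girsanov formula already used for the particle bound. The backward SDE, backward integrals, the forward–backward density formula and Nelson's relation are all replaced by (8). The hypotheses are weaker than those of [1], the $L^1$ bound is slightly stronger, and the rate in probability improves from $O(g^{-1})$ to $O(g^{-2})$.

### 7.2 Limitations of theoretical results

As in [1], Theorem 3.3 concerns continuous time and ignores the cost of discretisation. The bounds in Section 5 hold at a fixed time and may diverge as $t\uparrow1$. Uniqueness holds only within the stated family.

## Appendix A. Proof of the mass inequality

**Lemma A.1.** *(Under RC 3.2.) Let $x$ solve the SDE in (2) on $[a,a']$, with $x_a\sim\pi_a$. For every bounded continuous $\varphi\ge0$,*

$$
Z_a\,\mathbb E\Big[e^{\int_a^{a'}h_r(x_r)\,dr}\varphi(x_{a'})\Big]\le\int\varphi\,\rho_{a'} .
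$$

*In particular, $\mathbb E\bar w_t\le1$.*

*Proof.* Fix a closed ball $\Omega$ and cut $[a,a']$ into steps of length $\delta$. Define an Euler step from time $r$ as follows. Add the increment $\int_r^{r+\delta}g\,dW$ to reach a point $y$, and kill the particle if $y\notin\Omega$. Otherwise multiply its weight by $e^{\delta h_r(y)}$ and move it to $y'=y+\delta b_r(y)$.

For small $\delta$, the map $y\mapsto y'$ is injective on $\Omega$. Equation (1) reads $\partial_r\rho=\tfrac{g^2}{2}\Delta\rho-\nabla\cdot(b\rho)+h\rho$. So the step sends the mass $\rho_r$ to a measure whose density at $y'$ is

$$
\frac{\big(\rho_r+\delta\tfrac{g_r^2}{2}\Delta\rho_r+o(\delta)\big)e^{\delta h_r}}{\det(I+\delta\nabla b_r)}(y)=\big(\rho_r+\delta\,\partial_r\rho_r+\delta\,b_r\cdot\nabla\rho_r\big)(y)+o(\delta)=(1+o(\delta))\,\rho_{r+\delta}(y').
$$

The errors are uniform in $r$ and $y\in\Omega$. Indeed, $\rho$ is positive and $C^{1,2}$, and distant mass contributes exponentially little to the Gaussian convolution because $Z_r$ is bounded.

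Starting from $\rho_a$ and taking $O(1/\delta)$ steps, we obtain a measure that is at most $(1+o(1))\rho_{a'}$. The noise is additive and $b$ is locally Lipschitz. By Gronwall's inequality, the scheme and its weight therefore converge pathwise whenever the true path stays in the interior of $\Omega$. Apply Fatou's lemma as $\delta\to0$, then let $\Omega\uparrow\mathbb R^d$. $\square$

## Appendix B. Step 2 without absolute convergence

This appendix is needed only if $\int_0^t\!\int|\bar h_r|\pi_r\,dx\,dr=\infty$, a case that [1] does not explicitly exclude.

For a Borel set $S\subset[0,t]$, define $L_S$ and $\bar w_S$ by restricting the time integrals in $L$ and $\bar w_t$ to $S$. As $L_S$ is the terminal value of a positive local martingale, $\mathbb E_{\mathbb P}L_S\le1$. We claim that also

$$
\mathbb E_{\mathbb P}[L_S\bar w_S]\le1. \tag{12}
$$

Under $L_{[a,a']}\cdot\mathbb P$, the path on $[a,a']$ solves the SDE in (2), started from $\pi_a$. By Lemma A.1, weighting $\mathbb P$ by $L_{[a,a']}\bar w_{[a,a']}$ therefore sends $\pi_a$ to a measure at most $\pi_{a'}$. An unweighted interval sends $\pi_a$ to $\pi_{a'}$ exactly.

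The law $\mathbb P$ is Markov by uniqueness, since resampling the future given only $x_a$ produces another solution of (4). We may thus chain intervals, which proves (12) for finite unions of intervals. Any Borel set can be approximated in Lebesgue measure by such unions. Then $L_S$ and $\bar w_S$ converge in probability, and Fatou's lemma gives (12) in general.

Now let $S_n=\{r:\int|\bar h_r|\pi_r\le n\}$. These sets increase to $[0,t]$. Fubini's theorem applies on $S_n$, so the computation in (8) gives

$$
\mathbb E_{\mathbb P}\Big[\sqrt{L_{S_n}}\cdot\sqrt{L_{S_n}\bar w_{S_n}}\Big]\ge e^{-U_t/2}.
$$

Both factors converge in probability. The first converges to $\sqrt L$ in $L^2(\mathbb P)$ by Scheffé's lemma, since $\mathbb E_{\mathbb P}L_{S_n}\le1=\mathbb E_{\mathbb P}L$. The second is bounded in $L^2(\mathbb P)$ by (12), so it converges weakly to $\sqrt{L\bar w_t}$. Passing to the limit gives (8). $\square$
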